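# How Many Factors Can One Factor Bind?

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Kolmogorov–Arnold theorem, every continuous factor model can be written with a single factor, $r_{it}=h(f_t\lambda_i)+\varepsilon_{it}$. We determine the statistical cost of this reduction. If returns follow a linear model with $k\ge2$ factors, the reduction adds $(NT)^{-2/(k+1)}$, up to logarithms, to the mean squared error of sieve least squares, and this exponent is sharp. When $N$ and $T$ are comparable, one factor therefore attains the principal components rate, up to a logarithm, if and only if $k\le3$. The same exponent governs smooth non-linear index models. The lower bound holds for each fixed model, any data-driven degree, and any method of choosing the factor and loadings.

## 1 Introduction

The number of factors needed to describe asset returns is a long-standing question in finance. Borri, Chetverikov, Liu, and Tsyvinski (2024), henceforth BCLT, answer that one is enough, provided it enters through an unknown link. Their HFL model for $N$ assets and $T$ dates is

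$$r_{it}=h(f_t\lambda_i)+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$

with a positive scalar factor $f_t$ and a positive scalar loading $\lambda_i$. They deduce from the Kolmogorov–Arnold theorem that a continuous model with any number of factors can be put in this form. They then estimate (1) by least squares, with a polynomial of degree $K$ in place of $h$.

BCLT note that the resulting link may be too irregular for a polynomial of manageable degree, and they leave this issue to the data. Their convergence theorem assumes an approximation rate for $h$. It does not say what happens when returns really are driven by several factors.

We answer this question for the linear and smooth non-linear index models that motivate (1). Our main result is that, with $k\ge 2$ factors and the best choice of degree, the reduction contributes

$$(NT)^{-2/(k+1)}$$

to the mean squared error, up to lower-order factors. This is in addition to a term of order $\log(NT)/\min(N,T)$, which already appears in the bound for a true single-factor model. For $N\asymp T$, the orders in the linear model are as follows, ignoring logarithms.

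| Number of factors $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Principal components rate | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |
| HFL rate | $N^{-1}$ | $N^{-1}$ | $N^{-4/5}$ | $N^{-2/3}$ | $N^{-4/7}$ |
| Degree needed for the HFL rate | $N^{1/2}$ | $N$ | $N^{6/5}$ | $N^{4/3}$ | $N^{10/7}$ |

Thus a model of the size of Fama and French (1993) can be absorbed into one factor at almost no cost in rate. A model of the size of Fama and French (2015) cannot.

The upper bound cannot be obtained by approximating a fixed exact link. We show that this route gives at best $(NT)^{-2/(k+2)}$, which would put the threshold at two factors. The estimator does better because it chooses a new representation for each degree.

The lower bound is the harder part. For $k\ge4$ the relevant degree is much larger than $N+T$. The link then has far more coefficients than the true model has parameters, and all of them can be adapted to the sample. We show that a panel cannot exploit this freedom: any link with $K$ monotone pieces leaves a root mean squared error of order at least $K^{-1/(k-1)}$, for $K$ up to almost $(NT)^{1-1/k}$.

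The closest earlier results concern exact representations. Schmidt-Hieber (2021) gives the version of the Kolmogorov–Arnold theorem that BCLT use. For a linear $k$-factor model, it guarantees a link with Hölder exponent $\log 2/(2k\log3)$. Janson and Olhede (2021) show that a $k$-dimensional dot product graphon has no one-dimensional representation with Hölder exponent above $1/k$. We add sharp bounds for approximate representations that are fitted to a finite sample.

Our paper also relates to work that estimates multi-factor models directly. This includes Bai (2003) for linear models, Gao, Lu, and Zhou (2015) for graphons, and Feng (2023) and Freeman and Kristensen (2026) for nonparametric factor structures. None of these papers imposes the product form in (1).

Finally, our proofs borrow three ideas. The exponent $1/(k-1)$ for approximating a $k$-dimensional region by a curve is classical (Beardwood, Halton, and Hammersley (1959); Mosconi and Tilli (2005)). The use of a small random subset to generate much of a sumset comes from additive combinatorics (Agarwal, Alon, Aronov, and Suri (1994); Green (2005)). Our union bound over short descriptions is a sample compression argument in the sense of Littlestone and Warmuth (1986).

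Section 2 defines the models and estimators. Section 3 states the rates of convergence, and Section 4 the approximation theorems behind them. Section 5 gives further consequences, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Motivation and Estimation

Suppose that returns are generated by

$$r_{it}=\theta_{it}+\varepsilon_{it},\qquad \theta_{it}=g(x_t,z_i),\tag{2}$$

where $x_t\in[-1,1]^k$ are factors, $z_i\in[-1,1]^m$ are loadings, and $g$ is a Borel function with $|g|\le B$. Only the returns are observed. Two cases with $m=k$ are of particular interest. The *linear model* is

$$\theta_{it}=\sum_{j=1}^kx_{tj}z_{ij},\tag{3}$$

and the *index model* is

$$\theta_{it}=H(x_{t1}z_{i1},\dots,x_{tk}z_{ik}),\qquad H\in C^\infty(\mathbb R^k).\tag{4}$$

The latter includes single-index models, in which $H$ depends only on the sum of its arguments.

Write $n=NT$. For $N\times T$ arrays, let $\langle u,v\rangle=n^{-1}\sum_{i,t}u_{it}v_{it}$ and $\|u\|^2=\langle u,u\rangle$. For $f\in(0,1]^T$ and $\lambda\in(0,1]^N$, let $h(f\lambda)$ denote the array with entries $h(f_t\lambda_i)$.

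We first observe that an exact polynomial representation needs a number of coefficients proportional to the number of observations.

**Lemma 2.1.** *Consider model (3) with $k\ge2$ and $N,T\ge2k$, and suppose that the factors and loadings have a joint density. Let $N'=\lfloor(1-1/k)N\rfloor$ and $T'=\lfloor(1-1/k)T\rfloor$. Almost surely, every polynomial $h$ such that $\theta=h(f\lambda)$ for some $f,\lambda$ has degree at least $N'T'$.*

*Proof.* Almost surely, the coordinates of the factors and loadings are algebraically independent over $\mathbb Q$. The entries of $\theta$ are then distinct, and hence so are the products $f_t\lambda_i$. The entries generate a field of transcendence degree $k(N+T-k)$, the dimension of the variety of rank-$k$ matrices. Those of an $N'\times T'$ block generate a field of transcendence degree $k(N'+T'-k)$.

Rescale the argument of $h$ so that $f_1=\lambda_1=1$. If $\deg h<N'T'$, Lagrange interpolation expresses every entry of $\theta$ rationally in terms of $f$, $\lambda$, and the block. This gives the contradiction

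$$k(N+T-k)\le N+T-2+k(N'+T'-k)\le k(N+T-k)-2.\qquad\square$$

Any useful fit must therefore be approximate. For given $K$, $f$, and $\lambda$, consider the linear space

$$\mathcal V(K,f,\lambda)=\{h(f\lambda):h\text{ is a polynomial of degree at most }K\}.$$

An *OLS fit* is the orthogonal projection of $r$ onto one of these spaces, where $K$, $f$, and $\lambda$ may depend on the data in any way. The output of the numerical algorithm of BCLT is an OLS fit, whether or not it reaches a global minimum.

The *sieve estimator* $\widehat\theta_K$ is an OLS fit of degree $K$ such that

$$\|r-\widehat\theta_K\|^2\le\inf_{\deg h\le K,\ f,\ \lambda}\|r-h(f\lambda)\|^2+1/n.\tag{5}$$

This is the estimator in equation (4) of BCLT, with a small tolerance because the infimum need not be attained. As in that equation, the coefficients of $h$ are unrestricted. Section 5.2 considers bounded coefficients.

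To select the degree, we fix a constant $\kappa$ and set

$$\widehat\theta=\widehat\theta_{\widehat K},\qquad \widehat K\in\arg\min_{1\le K\le n}\left\{\|r-\widehat\theta_K\|^2+\kappa K/n\right\}.\tag{6}$$

This rule does not use the number of factors.

## 3 Rate of Convergence

All limits are taken as $\min(N,T)\to\infty$, with $g$ and the distributions of factors and loadings held fixed. Positive constants $c$ and $C$ may change from line to line and do not depend on $N$, $T$, or $K$. We write

$$\Delta=\frac{\log(NT)}{\min(N,T)}.$$

**Assumption 3.1** (Noise). *Conditionally on the factors and loadings, the $\varepsilon_{it}$ are independent and have mean zero. Their sub-Gaussian norms are at most $\bar\sigma$, and their variances are at least $\underline\sigma^2>0$.*

The lower bound on the variances is used only in Theorem 3.1.

**Assumption 3.2** (At Least $d$ Factors). *The sequences $\{x_t\}$ and $\{z_i\}$ are each i.i.d. and are independent of one another. Almost surely, both of the following have Lebesgue densities on $\mathbb R^d$:*

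*(i) the conditional law of $(g(x_1,z_1),\dots,g(x_1,z_d))$ given $z_1,\dots,z_d$;*

*(ii) the conditional law of $(g(x_1,z_1),\dots,g(x_d,z_1))$ given $x_1,\dots,x_d$.*

This assumption says that the common components of $d$ typical assets vary in $d$ dimensions, and likewise for $d$ typical dates. It requires no smoothness.

Suppose that $x_t$ and $z_i$ have densities. Then the linear model satisfies (i) and (ii) with $d=k$, because $k$ independent draws almost surely form a basis.

The same is true of the index model if $H$ is real analytic and the matrix $\partial^2g/\partial x\,\partial z$ is nonsingular at some point. Indeed, by the inverse function theorem, the analytic function $\det[\nabla_xg(x,z_1),\dots,\nabla_xg(x,z_k)]$ is not identically zero. It is therefore nonzero almost everywhere, which gives (i), and (ii) is symmetric. For a single-index model $g=F(x^\top z)$, the mixed Hessian has determinant $F'(s)^{k-1}(sF'(s))'$ at $s=x^\top z$, so every nonconstant analytic $F$ on $\mathbb R$ qualifies.

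**Theorem 3.1** (Lower Bound). *Let Assumptions 3.1 and 3.2 hold with $d\ge2$. With probability approaching one, every OLS fit $\widetilde\theta$ satisfies*

$$\|\widetilde\theta-\theta\|^2\ \ge\ c\left(D^{-2/(d-1)}+\frac D{NT}\right)-C\Delta\ \ge\ c\,(NT)^{-2/(d+1)}-C\Delta,$$

*where $D$ is the dimension of the space onto which it projects.*

For the upper bound, put $\ell_K=1$ if all coordinates of the factors and loadings are bounded away from zero in absolute value. Otherwise put $\ell_K=\log(2K)$.

**Theorem 3.2** (Upper Bound). *Let Assumption 3.1 hold, and let $\kappa$ exceed a constant that depends only on $\bar\sigma$. Each of the following holds with probability approaching one.*

*(i) In the linear model with $k\ge2$, simultaneously for all $K\ge1$,*

$$\|\widehat\theta_K-\theta\|^2\le C\left(K^{-2/(k-1)}\ell_K^2+\frac K{NT}+\Delta\right).$$

*Moreover,*

$$\|\widehat\theta-\theta\|^2\le C\,(NT)^{-2/(k+1)}\,\ell_n^{2(k-1)/(k+1)}+C\Delta.$$

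*(ii) In the index model, for each fixed $\zeta>0$,*

$$\|\widehat\theta-\theta\|^2\le C\,(NT)^{-2/(k+1+\zeta)}+C\Delta.$$

*(iii) In model (2), if $g$ is Hölder continuous with exponent $\beta\in(0,1]$,*

$$\|\widehat\theta-\theta\|^2\le C\,(NT)^{-2\beta/(2\beta+k+m)}+C\Delta.$$

Both theorems are proved in Appendix A.3. Theorem 3.2 places no restriction on the distribution or serial dependence of the factors.

The natural benchmark is the principal components estimator $\widehat\theta^{PC}$, the best rank-$k$ approximation of $r$. Under (3),

$$\|\widehat\theta^{PC}-\theta\|^2\le2\langle\varepsilon,\widehat\theta^{PC}-\theta\rangle\le2\sqrt{2k/n}\,\|\varepsilon\|_{\rm op}\,\|\widehat\theta^{PC}-\theta\|.\tag{7}$$

With probability approaching one, $\|\varepsilon\|_{\rm op}\le C(\sqrt N+\sqrt T)$ (Vershynin (2018), Theorem 4.4.5). The mean squared error of principal components is therefore at most $C/\min(N,T)$. Comparing this with the two theorems gives our main conclusion.

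**Corollary 3.1** (Three-Factor Threshold). *Consider the linear model under Assumption 3.1, with mutually independent i.i.d. factors and loadings that have densities. Let $N\asymp T$, and let $\kappa$ be as in Theorem 3.2. With probability approaching one, the following hold.*

*(i) If $k\le3$, then $\|\widehat\theta-\theta\|^2\le C\log N/N$.*

*(ii) If $k\ge4$, then*

$$cN^{-4/(k+1)}\le\|\widehat\theta-\theta\|^2\le CN^{-4/(k+1)}\ell_n^{2(k-1)/(k+1)},$$

*and the lower bound applies to every OLS fit.*

The case $k=1$ follows by adding a factor equal to zero. When $\ell_n=1$, part (ii) gives the exact order of the error. In a panel with $\max(N,T)\asymp\min(N,T)^\rho$, the same comparison shows that the principal components rate is attained up to logarithms if and only if $k\le2\rho+1$.

**Remark** (General Smooth Models). Any $g\in C^\infty(\mathbb R^{k+m})$ is an index model with $k+m$ factors, namely $(x_t,1,\dots,1)$, and loadings $(1,\dots,1,z_i)$. Theorem 3.2(ii) then gives any exponent below $2/(k+m+1)$, while Theorem 3.1 gives the exponent $2/(d+1)$. We do not close this gap for models outside (4). $\square$

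## 4 Complexity of the Link Function

Say that $h$ has $J$ *steps* if its domain can be partitioned into at most $J$ intervals on each of which it is constant. Define $K$ *monotone pieces* in the same way. A polynomial of degree at most $K$, with $K\ge1$, has $K$ monotone pieces.

**Theorem 4.1** (Necessary Complexity). *Let Assumption 3.2 hold. With probability approaching one, the following hold simultaneously for all $f$ and $\lambda$.*

*(i) For all $1\le J\le n/\log^3n$ and all $h$ with $J$ steps,*

$$\|h(f\lambda)-\theta\|\ge cJ^{-1/d}.$$

*(ii) If $d\ge2$, then for all $1\le K\le n^{1-1/d}/\log^3n$ and all $h$ with $K$ monotone pieces,*

$$\|h(f\lambda)-\theta\|\ge cK^{-1/(d-1)}.$$

The proof is in Appendix A.1. To see where the exponent comes from, fix $d$ assets. As the factor varies, their fitted returns, truncated to $[-B,B]$, trace a curve of length $O(K)$. The $\delta$-neighborhood of this curve has volume $O(K\delta^{d-1})$, so a fixed curve misses most observations unless $K\delta^{d-1}\ge c$.

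This argument fails for a fitted curve, since a curve with $T$ pieces can pass through all $T$ observations. We therefore use the fact that all assets share the same link. A subpanel containing a vanishing fraction of the dates and assets already determines the link almost everywhere it is used. Given a short description of that subpanel, the curve is fixed and the remaining dates are out of sample.

**Theorem 4.2** (Sufficient Complexity). *For every $K\ge1$ and every realization of the factors and loadings, there are $f$, $\lambda$, and a polynomial $h$ of degree at most $K$ such that $\max_{i,t}|h(f_t\lambda_i)-\theta_{it}|$ is at most*

*(i) $CK^{-1/(k-1)}\ell_K$ in the linear model with $k\ge2$;*

*(ii) $CK^{-1/(k-1+\zeta)}$ in the index model, for each fixed $\zeta>0$;*

*(iii) $CK^{-\beta/(k+m)}$ if $g$ is Hölder continuous with exponent $\beta\in(0,1]$.*

The proof is in Appendix A.2. Rounding factors and loadings to a geometric grid turns their products into sums of integers. The identity

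$$x_1z_1+x_2z_2=x_2z_1\left(\frac{x_1}{x_2}+\frac{z_2}{z_1}\right)\tag{8}$$

for scalars then allows two factors to be carried by one integer and one real coordinate. The real coordinate enters linearly and only doubles the degree.

**Remark** (Other Estimators and Sieves). Theorem 4.1 does not involve least squares or polynomials. It applies to splines of fixed order with $K$ free knots and to one-hidden-layer ReLU networks with $K$ units, since both have $O(K)$ monotone pieces. If $N\asymp T$ and $d\ge4$, any estimator of the form $\widehat h(\widehat f\,\widehat\lambda)$ with mean squared error $N^{-1+o(1)}$ needs at least $N^{2-2/d-o(1)}$ monotone pieces. By comparison, the linear model has only $O(N)$ parameters. $\square$

## 5 Additional Results

Sections 5.1 and 5.2 maintain Assumption 3.2 with $d\ge2$.

### 5.1 Regularity of an exact link

Suppose that $\theta=h(f\lambda)$ for all sample sizes, with a fixed continuous $h$ on $[0,1]$. Suppose also that polynomials of degree $K$ approximate $h$ uniformly with error $O(K^{-\alpha})$.

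By Bernstein's inverse theorem (DeVore and Lorentz (1993), Chapter 7), the function $u\mapsto h((1+\cos u)/2)$ is then Hölder continuous with every exponent $\alpha'<\min(\alpha,1)$. Hence $h$ is within $O(J^{-\alpha'})$ of a function with $J$ steps, and Theorem 4.1(i) forces

$$\alpha\le1/d.$$

This is the counterpart for model (1) of the result of Janson and Olhede (2021). A bound of the form $K^{-2\alpha}+K/(NT)$ can therefore never be of smaller order than $(NT)^{-2/(d+2)}$. For linear and index models with $d=k$, Theorem 3.2 has a strictly better exponent.

### 5.2 Bounded coefficients

For their theory, BCLT restrict the coefficients of the polynomial to a fixed interval $[-L,L]$. Let $h$ be such a polynomial with degree at most $n$, and put $j_0=\lceil3\log_2n\rceil$.

We have $|h|\le L(n+1)$ on the complex unit disc. By Cauchy's estimates, on each interval $[1-2^{-j},1-2^{-j-1}]$ with $0\le j<j_0$, the Taylor polynomial of degree $j_0$ at the left endpoint is within $L(n+1)2^{-j_0}$ of $h$. On $[1-2^{-j_0},1]$, the constant $h(1)$ is within $Ln^22^{-j_0}$ of $h$.

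Thus $h$ is uniformly within $2L/n$ of a function with $j_0^2+1$ monotone pieces. By Theorem 4.1(ii), with probability approaching one, all such $h$ and all $f,\lambda$ satisfy

$$\|h(f\lambda)-\theta\|^2\ge c\,(\log NT)^{-4/(d-1)}.$$

Assumption 3.2 of BCLT requires an approximation error $O(K^{-\alpha})$ with bounded coefficients. Taking $K=n$ shows that it fails for every model with at least two factors in our sense. Large coefficients are therefore essential to Theorem 3.2.

### 5.3 Links with infinitely many oscillations

The restriction on oscillation in Theorem 4.1 cannot be replaced by a restriction on the number of parameters. We show this with an irrational winding, a device also used by Yarotsky (2021). Take rationally independent $\omega_1,\dots,\omega_{2k}$ and the fixed link

$$h(y)=\tfrac12\sum_{j=1}^{2k}\cos(\omega_j\log y).$$

By Kronecker's theorem, the vectors $(\omega_j\log y)_{j\le 2k}$ with $y\in(0,1]$ are dense modulo $2\pi$. Write $x_{tj}=\cos u_{tj}$ and $z_{ij}=\cos v_{ij}$, and recall that $2\cos u\cos v=\cos(u+v)+\cos(u-v)$. It follows that every array (3) is a limit of arrays $h(f\lambda)$.

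These arrays have rank at most $4k$. The argument in (7) then shows that least squares over $f$ and $\lambda$, with tolerance $1/n$, attains the rate $1/\min(N,T)$ for every $k$. This fit is a multi-factor estimator in disguise, since each $f_t$ stores $2k$ unrelated angles.

## 6 Conclusion

For sieve least squares, writing $k$ factors as one has a price, and in linear and smooth index models that price is $(NT)^{-2/(k+1)}$ up to lower-order factors. When $N$ and $T$ are comparable, it is negligible for up to three factors and dominant from four onward.

Our upper bounds concern the global minimizer, and we do not claim that gradient descent finds it. Our lower bounds apply to local minimizers as well. Both concern the whole common component of returns, so they neither confirm nor contradict the evidence of BCLT on average returns. The sharp exponent for smooth models without index structure remains open.

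## A Econometrics Appendix

### A.1 Proof of Theorem 4.1

The assumption and the conclusion are symmetric in dates and assets, so we may take $T\ge N$. Put

$$\gamma=(100d)^{-2},\qquad\eta=\gamma^d/3.$$

A *cell* is a pair $e=(i,t)$. For $\mathbf i=(i_1,\dots,i_d)\in\{1,\dots,N\}^d$, let $G_{t\mathbf i}=(\theta_{i_1t},\dots,\theta_{i_dt})$. Distances in $\mathbb R^d$ are measured in the maximum norm. Steps 1–7 prove part (i), and Step 8 deduces part (ii).

**Step 1: Truncating the densities.** Let $\pi(\cdot\mid z_1,\dots,z_d)$ be a jointly measurable version of the density in Assumption 3.2(i). Call $(t,\mathbf i)$ *regular* if the entries of $\mathbf i$ are distinct and $\pi(G_{t\mathbf i}\mid z_{i_1},\dots,z_{i_d})\le A$. Choose the constant $A$ so large that a pair with distinct entries is irregular with probability at most $\eta/2$.

Regularity of $(t,\mathbf i)$ depends only on $x_t$ and the loadings. Almost surely, for every Borel set $E\subset\mathbb R^d$,

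$$P\big((t,\mathbf i)\text{ is regular},\ G_{t\mathbf i}\in E\mid z_1,\dots,z_N\big)\le A\,\mathrm{vol}(E).\tag{A.1}$$

The fraction of tuples with a repeated entry is at most $d^2/N$. The regularity indicators of two pairs are independent unless the pairs share a date or an asset, so their average has variance at most $1/T+d^2/N$. By Chebyshev's inequality, with probability approaching one,

$$\text{at most a fraction }\eta\text{ of the pairs }(t,\mathbf i)\text{ are irregular.}\tag{A.2}$$

**Step 2: Separation of dates and of assets.** Let $\delta_0=c_0T^{-1/d}$, where $c_0>0$ is a small constant. Call $(t,\mathbf i)$ *crowded* if $G_{t\mathbf i}$ is within $2\delta_0$ of $G_{t'\mathbf i}$ for some $t'\ne t$.

Fix $\mathbf i$, and suppose that at least $\eta T$ dates are both regular and crowded. Join two dates when their vectors are within $2\delta_0$, and properly color a spanning forest of this graph with two colors. One color class contains a set $U$ of at least $\eta T/2$ regular dates, each of which has a neighbor outside $U$.

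For a fixed $U$, condition on the loadings and on the factors at dates outside $U$, and apply (A.1) independently to each $t\in U$. Summing over $U$, the probability of the event just described is at most

$$2^T\big(AT(4\delta_0)^d\big)^{\eta T/2}\le e^{-T}$$

if $c_0$ is small enough. By Markov's inequality, with probability approaching one this event occurs for at most a fraction $\eta$ of the tuples $\mathbf i$. Together with (A.2), this shows that at most a fraction $3\eta=\gamma^d$ of all pairs are crowded.

Now consider any map $t\mapsto t'\ne t$, possibly defined only for some dates. Let $w_t$ be the fraction of assets with $|\theta_{it}-\theta_{it'}|\le2\delta_0$, and set $w_t=0$ where the map is undefined. The pair $(t,\mathbf i)$ is crowded for at least a fraction $w_t^d$ of the tuples. By Jensen's inequality, $T^{-1}\sum_tw_t\le\gamma$.

The same argument applies to assets, using Assumption 3.2(ii) and the threshold $c_0N^{-1/d}\ge\delta_0$, after decreasing $c_0$ if necessary. Hence, with probability approaching one, all maps $t\mapsto t'\ne t$ and $i\mapsto i'\ne i$ satisfy

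$$\#\{(i,t):|\theta_{it}-\theta_{it'}|\le2\delta_0\}\le\gamma n,\qquad\#\{(i,t):|\theta_{it}-\theta_{i't}|\le2\delta_0\}\le\gamma n.\tag{A.3}$$

**Step 3: Certificates.** Put $C_1=10d\gamma^{-3/2}$. Choose $0<c_1\le c_0/4$ such that $AC_1(4c_1)^d\le e^{-8}$. For a given $J\le n/\log^3n$, let $\delta=c_1J^{-1/d}$.

A *certificate* is a triple $(\mathbf i,U,\mathcal L)$. Here $U$ is a set of at least $T/2$ dates, and $\mathcal L$ is a list of at most $C_1J$ $d$-tuples of cells whose dates all lie outside $U$. The certificate is *valid* if, for every $t\in U$, the pair $(t,\mathbf i)$ is regular and $G_{t\mathbf i}$ is within $2\delta$ of $(\theta_{e_1},\dots,\theta_{e_d})$ for some $(e_1,\dots,e_d)\in\mathcal L$.

Condition on the loadings and on the factors at dates outside $U$. By (A.1), a fixed certificate is valid with probability at most

$$\big(AC_1J(4\delta)^d\big)^{T/2}\le e^{-4T}.$$

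Steps 4–7 establish the following claim for all large $N$, uniformly in $J$.

*Claim. There is a non-random family of at most $e^{3T}$ certificates with the following property. If (A.2) and (A.3) hold, and some $f$, $\lambda$, and $h$ with $J$ steps satisfy $\|h(f\lambda)-\theta\|<\sqrt\gamma\,\delta$, then a member of the family is valid.*

The claim implies part (i) with $c=c_1\sqrt\gamma$. Indeed, there are at most $T^2$ values of $J$, so the probability that any of the families has a valid member is at most $T^2e^{-T}$.

To prove the claim, write the fit as $q(a_t+b_i)$, where $a_t=\log f_t$, $b_i=\log\lambda_i$, and $q$ has $J$ steps on $\mathbb R$. Only finitely many arguments of $q$ matter. We may therefore move its breakpoints away from these arguments and then perturb $a$ and $b$ so that all $n$ sums $a_t+b_i$ are distinct, without changing any fitted value.

Call a cell *accurate* if $|q(a_t+b_i)-\theta_{it}|\le\delta$. At most $\gamma n$ cells are inaccurate. The *step of a cell* is the step of $q$ that contains $a_t+b_i$.

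**Step 4: The case $J\le T/(4d)$.** The fraction of pairs $(t,\mathbf i)$ that are irregular or involve an inaccurate cell $(i_j,t)$ is at most $\eta+d\gamma\le1/4$. Fix $\mathbf i$ for which at least $3T/4$ dates have neither defect, and call these dates good.

As $a$ increases, each number $a+b_{i_j}$ moves monotonically through the steps. The $d$-tuple of steps containing these numbers thus takes at most $dJ$ values. For each value attained at $a=a_t$ with $t$ good, select one such date. Let $S$ be the set of selected dates, so that $|S|\le dJ\le T/4$.

Let $U$ consist of the other good dates, and let $\mathcal L=\{((i_1,s),\dots,(i_d,s)):s\in S\}$. Two accurate cells in the same step have values of $\theta$ within $2\delta$ of each other, so this certificate is valid. It is determined by $(\mathbf i,S,U)$, for which there are at most $N^d4^T\le e^{3T}$ choices.

**Step 5: Clean cells when $J>T/(4d)$.** In this case $\delta\le4c_1T^{-1/d}\le\delta_0$. Call a cell *clean* if it is accurate and its step contains no other cell with the same date or the same asset.

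Order the dates by $a_t$ and the assets by $b_i$, so that each cell has at most four immediate neighbors. Steps are intervals. An accurate cell that is not clean therefore shares its step with one of these neighbors. That neighbor is either inaccurate or has a value of $\theta$ within $2\delta$.

For each of the four directions, the first possibility accounts for at most $\gamma n$ cells, because the neighbor map is injective. By (A.3), so does the second. Including the inaccurate cells, at most $9\gamma n$ cells are not clean.

**Step 6: A small subpanel determines the link.** List the cells as $e_1,\dots,e_n$ in increasing order of $a_t+b_i$. Put

$$W=\lfloor\gamma n/J\rfloor,\qquad p^2=\frac1{W\sqrt\gamma}.$$

For large $n$ we have $p^2\le2\gamma^{-3/2}J/n$, and so $p=O(\log^{-3/2}n)$. The *window* of $e_l$ is $\{e_l,\dots,e_{l+W-1}\}$. It is *proper* if $l+W-1\le n$ and all its cells lie in one step.

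Hold the data and the fit fixed. Form sets $S$ of dates and $I$ of assets by including each date and each asset independently with probability $p$. Call the cells of $I\times S$ *sampled*. A cell is *decoded* if its window is proper, contains a sampled cell, and contains no inaccurate sampled cell. Every undecoded cell falls under one of four cases.

1. Its window is not proper. This occurs for at most $JW\le\gamma n$ cells.
2. Its window is proper, but fewer than half of the cells in it are clean. Each cell lies in at most $W$ windows, so by Step 5 this occurs for at most $18\gamma n$ cells.
3. Its window is proper and has at least $W/2$ clean cells, none of which is sampled. Clean cells in one step have distinct dates and distinct assets, so they are sampled independently. This case has probability at most $\exp(-p^2W/2)\le\sqrt\gamma$.
4. Its window contains an inaccurate sampled cell. The expected number of such windows is at most $Wp^2\gamma n=\sqrt\gamma\,n$.

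The expected fraction of undecoded cells is thus at most $19\gamma+2\sqrt\gamma\le3\sqrt\gamma$. Four applications of Markov's inequality show that we can choose $S$ and $I$ such that at most $15\sqrt\gamma\,n$ cells are undecoded and

$$|S|\le5pT,\qquad|I|\le5pT,\qquad|S||I|\le5p^2n\le10\gamma^{-3/2}J.\tag{A.4}$$

For real $u$, let $\sigma(u)$ be the sampled cell $(i,s)$ with the smallest sum $a_s+b_i\ge u$, if one exists. If $(i,t)$ is decoded, then $\sigma(a_t+b_i)$ lies in its window, and so is accurate and in the same step. Every accurate decoded cell therefore satisfies

$$|\theta_{it}-\theta_{\sigma(a_t+b_i)}|\le2\delta.\tag{A.5}$$

**Step 7: Counting.** The fraction of pairs $(t,\mathbf i)$ that are irregular or involve an inaccurate or undecoded cell is at most $\eta+d(\gamma+15\sqrt\gamma)\le1/4$. Fix $\mathbf i$ for which at least $3T/4$ dates have none of these defects. Let $U$ consist of those among them that are not in $S$. By (A.4), $|U|\ge T/2$ for large $n$. Put

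$$\mathcal L=\big\{(\sigma(a+b_{i_1}),\dots,\sigma(a+b_{i_d})):a\in\mathbb R,\text{ all entries defined}\big\}.$$

As $a$ increases, each entry moves monotonically through the sampled cells. Hence $|\mathcal L|\le d|S||I|\le C_1J$. By (A.5), the certificate $(\mathbf i,U,\mathcal L)$ is valid.

Given $\mathbf i$, $S$, and $I$, the list $\mathcal L$ is determined by the ordering, including ties, of the numbers

$$a_s+b_i-b_{i_j},\qquad s\in S,\quad i\in I,\quad j\le d.$$

This ordering is the sign pattern of $M\le(dn)^2$ linear forms in $v\le10pT+d$ variables. Such forms have at most $\sum_{j\le v}2^j\binom Mj\le(2M+1)^v$ sign patterns, by the usual count of the faces of a hyperplane arrangement. Since $p\log n\to0$ and $\log n\le2\log T$, this number is $e^{o(T)}$.

There are at most $N^d8^T$ choices of $(\mathbf i,U,S,I)$. The certificates obtainable in this way from all real vectors $a$ and $b$, subject to (A.4), therefore form a non-random family of size at most $e^{3T}$. This proves the claim and part (i).

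**Step 8: Monotone pieces.** Let $h$ have $K$ monotone pieces, and put $\delta=c_2K^{-1/(d-1)}$ with $0<c_2\le B$. Truncating $h$ to $[-B,B]$ does not increase the error. Rounding the result down to a multiple of $\delta$ changes the error by at most $\delta$ and produces a function with

$$J=\lfloor4BK/\delta\rfloor\le(4B/c_2)K^{d/(d-1)}$$

steps. For $K$ in the stated range and large $n$, we have $J\le n/\log^3n$. Part (i) gives

$$\|h(f\lambda)-\theta\|\ge\left(c\Big(\frac{c_2}{4B}\Big)^{1/d}-c_2\right)K^{-1/(d-1)}.$$

Since $d\ge2$, the constant is positive for small $c_2$. $\square$

### A.2 Proof of Theorem 4.2

**Lemma A.1.** *Let $\nu_t,\mu_i\in\mathbb Z^p$ and $u_t,v_i\in\mathbb R$. Suppose that the sums $\nu_t+\mu_i$ take $M$ distinct values. For each such value $\nu$, let $F_\nu$ be a polynomial of degree less than $s$. Then the array $F_{\nu_t+\mu_i}(u_t+v_i)$ is a limit of arrays $h(f\lambda)$ with $\deg h<Ms$.*

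*Proof.* Choose $\omega\in\mathbb R^p$ with rationally independent coordinates, so that the $M$ nodes $\omega^\top\nu$ are distinct. For $\eta\in(0,1)$, Hermite interpolation gives a polynomial $q_\eta$ of degree less than $Ms$ such that, at every node,

$$q_\eta^{(j)}(\omega^\top\nu)=\eta^{-j}F_\nu^{(j)}(0),\qquad0\le j<s.$$

The nodes do not depend on $\eta$, so the coefficients of $q_\eta$ are $O(\eta^{1-s})$ as $\eta\to0$. Taylor's formula gives $q_\eta(\omega^\top\nu+\eta y)=F_\nu(y)+O(\eta)$ for each fixed $y$. With $a_t=\omega^\top\nu_t+\eta u_t$ and $b_i=\omega^\top\mu_i+\eta v_i$, the array $q_\eta(a_t+b_i)$ thus converges to the target.

For fixed $\eta$, let $\bar a=\max_ta_t$ and $\bar b=\max_ib_i$. For $\vartheta>0$, put

$$f_t=e^{\vartheta(a_t-\bar a)},\qquad\lambda_i=e^{\vartheta(b_i-\bar b)},\qquad h(y)=q_\eta\left(\bar a+\bar b+\frac{y-1}{\vartheta}\right).$$

Then $f_t,\lambda_i\in(0,1]$, and $h(f_t\lambda_i)\to q_\eta(a_t+b_i)$ as $\vartheta\to0$. $\square$

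In each part of the theorem we may assume that $K$ is large, since $h=0$ handles bounded $K$.

**Part (i).** Let $\delta\in(0,1/2]$ and $\xi=-e^{-\delta}$. If the coordinates are bounded away from zero, let $\tau$ be a fixed positive lower bound on their absolute values. Otherwise let $\tau=\delta$, and move each coordinate in $(-\delta,\delta)$ to a nearest point of $\{-\delta,\delta\}$.

Each coordinate now has the form $\pm e^{-w}$ with $0\le w\le\log(1/\tau)$. Round it to $\xi^j$, where $j\in\{\lfloor w/\delta\rfloor,\lfloor w/\delta\rfloor+1\}$ has the parity that gives the correct sign. Every coordinate has moved by at most $2\delta$ in total, so $\theta_{it}$ has changed by at most $4k\delta$.

Denote the rounded coordinates by $\xi^{\nu_{tj}}$ and $\xi^{\mu_{ij}}$. Define vectors in $\mathbb Z^{k-1}$ and real numbers by

$$\nu_t=(\nu_{t2},\nu_{t3},\dots,\nu_{tk}),\qquad\mu_i=(\mu_{i1},\mu_{i3},\dots,\mu_{ik}),$$

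$$u_t=\xi^{\nu_{t1}-\nu_{t2}},\qquad v_i=\xi^{\mu_{i2}-\mu_{i1}}.$$

By (8), the rounded common component equals $F_{\nu_t+\mu_i}(u_t+v_i)$, where

$$F_{(j_1,\dots,j_{k-1})}(y)=\xi^{j_1}y+\sum_{l=2}^{k-1}\xi^{j_l}.$$

Lemma A.1 with $s=2$ gives an error of at most $5k\delta$ with degree at most $C(\delta^{-1}\log(e/\tau))^{k-1}$. For $\delta=C'K^{-1/(k-1)}\ell_K$ with $C'$ large, this degree is at most $K$.

**Part (ii).** Fix an integer $s>1/\zeta$. Let $\delta\in(0,1/2]$, $\delta_1=\delta^{1/s}$, and $\xi_1=-e^{-\delta_1}$. Round coordinates $2,\dots,k$ as in part (i), with $\tau=\delta$. Move the first coordinates out of $(-\delta,\delta)$, and then write them exactly as

$$\xi_1^{\nu_{t1}}e^{u_t}\quad\text{and}\quad\xi_1^{\mu_{i1}}e^{v_i},\qquad|u_t|,|v_i|\le\delta_1,$$

with integer exponents between $0$ and $1+\delta_1^{-1}\log(1/\delta)$. Since $H$ is Lipschitz on compact sets, $\theta_{it}$ has changed by at most $C\delta$.

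With $\nu_t=(\nu_{t1},\dots,\nu_{tk})$ and $\mu_i=(\mu_{i1},\dots,\mu_{ik})$, the new value is $\Phi_{\nu_t+\mu_i}(u_t+v_i)$, where

$$\Phi_{(j_1,\dots,j_k)}(y)=H(\xi_1^{j_1}e^y,\xi^{j_2},\dots,\xi^{j_k}).$$

The $s$th derivatives of these functions are uniformly bounded on $[-2,2]$. Replacing each by its Taylor polynomial of degree $s-1$ at zero adds an error of at most $C\delta_1^s=C\delta$. Lemma A.1 gives a total error of $C\delta$ with degree at most

$$C\delta^{-(k-1)-1/s}\log^k(1/\delta)\le C\delta^{-(k-1+\zeta)}.$$

Take $\delta$ to be a large multiple of $K^{-1/(k-1+\zeta)}$.

**Part (iii).** Round all coordinates toward zero to multiples of $\delta$, obtaining $\widetilde x_t$ and $\widetilde z_i$. Apply Lemma A.1 with $s=1$, $\nu_t=(\widetilde x_t/\delta,0)$, $\mu_i=(0,\widetilde z_i/\delta)$, and $F_\nu=g(\delta\nu)$. The error is at most $C\delta^\beta$ and the degree is at most $C\delta^{-(k+m)}$. Take $\delta$ to be a large multiple of $K^{-1/(k+m)}$. $\square$

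### A.3 Proofs of Theorems 3.1 and 3.2

Because the coefficients are unbounded, we discretize the projections rather than the parameters.

**Lemma A.2.** *Let Assumption 3.1 hold. With probability approaching one, the following holds for all $K$, $f$, and $\lambda$. If $\Pi$ is the projection onto $\mathcal V(K,f,\lambda)$, $D$ is its rank, and $b_\Pi=\|\theta-\Pi\theta\|$, then*

$$cD/n-C\Delta\le\|\Pi\varepsilon\|^2\le C_0D/n+C\Delta,\qquad|\langle\varepsilon,\theta-\Pi\theta\rangle|\le C\sqrt\Delta\,b_\Pi+C\Delta,$$

*where $C_0$ depends only on $\bar\sigma$.*

*Proof.* The rank $D$ is the smaller of $K+1$ and the number of distinct products $f_t\lambda_i$. By the Vandermonde formula, the arrays $(f_t\lambda_i)^j$ with $0\le j<D$ form a basis of the space. Collect them in an $n\times D$ matrix $X$, so that $\Pi=X(X^\top X)^{-1}X^\top$.

For fixed $D$, each entry of $\Pi$ lies in $[-1,1]$ and has the form $Q_{ee'}/Q$, where $Q=\det X^\top X>0$. Both $Q$ and $Q_{ee'}$ are polynomials of degree at most $4n^2$ in the $N+T$ variables $(f,\lambda)$.

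We use the bound of Warren (1968) in the following form (Matoušek (2002), Theorem 6.2.1). For $M\ge v\ge2$, any $M$ real polynomials of degree at most $s$ in $v$ variables have at most $(50sM/v)^v$ sign patterns in $\{-1,0,1\}^M$.

Apply this to the polynomials $Q_{ee'}-jn^{-2}Q$, where $j$ is an integer with $|j|\le n^2$. Two projections with the same sign pattern differ by at most $n^{-2}$ in each entry, and hence by at most $1/n$ in operator norm. Choosing one projection for each $D\le n$ and each pattern gives a non-random set $\mathcal P$ of size at most $n^{C(N+T)}$. Every $\Pi$ is within $1/n$ of a member of $\mathcal P$ of the same rank.

Condition on the factors and loadings. For a fixed projection of rank $D$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) and the sub-Gaussian Hoeffding inequality give, with probability at least $1-4e^{-u}$,

$$\big|\|\Pi\varepsilon\|^2-E\|\Pi\varepsilon\|^2\big|\le C\bar\sigma^2\frac{\sqrt{Du}+u}n,\qquad|\langle\varepsilon,\theta-\Pi\theta\rangle|\le C\bar\sigma\sqrt{u/n}\;b_\Pi.$$

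The expectation equals $n^{-1}\sum_e\Pi_{ee}\mathrm{Var}(\varepsilon_e)$, which lies between $\underline\sigma^2D/n$ and $C\bar\sigma^2D/n$.

Take $u$ to be a large multiple of $(N+T)\log n$, so that $u/n\le C\Delta$. A union bound and the inequality $2\sqrt{Du}\le aD+u/a$, for suitable constants $a>0$, prove the lemma for $\Pi\in\mathcal P$.

Finally, $\|\theta\|\le B$, and $\|\varepsilon\|\le C$ with probability approaching one. Passing to a general $\Pi$ thus changes $\|\Pi\varepsilon\|^2$, $\langle\varepsilon,\theta-\Pi\theta\rangle$, and $b_\Pi$ by at most $C/n$. These changes are absorbed by the terms $C\Delta$. $\square$

We now work on the event of Lemma A.2. Every OLS fit satisfies

$$\|\Pi r-\theta\|^2=b_\Pi^2+\|\Pi\varepsilon\|^2.\tag{A.6}$$

**Proof of Theorem 3.1.** We also work on the event of Theorem 4.1. The array $\Pi\theta$ has the form $h(f\lambda)$ with $\deg h<D$.

If $D\le n^{(d-1)/(d+1)}$, then $D$ lies in the range of Theorem 4.1(ii) for large $n$, and so $b_\Pi^2\ge cD^{-2/(d-1)}$. If $D>n^{(d-1)/(d+1)}$, then $D/n\ge D^{-2/(d-1)}$. In both cases, (A.6) and Lemma A.2 give the first inequality of the theorem. The second follows from $\max(D^{-2/(d-1)},D/n)\ge n^{-2/(d+1)}$. $\square$

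**Proof of Theorem 3.2.** Put

$$R(\Pi)=\|r-\Pi r\|^2-\|\varepsilon\|^2=b_\Pi^2+2\langle\varepsilon,\theta-\Pi\theta\rangle-\|\Pi\varepsilon\|^2.$$

Since $D\le K+1$, Lemma A.2 shows that the projection onto any $\mathcal V(K,f,\lambda)$ satisfies

$$\tfrac12b_\Pi^2-C_0K/n-C\Delta\le R(\Pi)\le2b_\Pi^2+C\Delta.\tag{A.7}$$

Let $E_K$ be the infimum of $\|h(f\lambda)-\theta\|$ over $f$, $\lambda$, and polynomials of degree at most $K$. Let $\Pi_K$ be the projection that defines $\widehat\theta_K$. By (5) and the upper bound in (A.7), $R(\Pi_K)\le2E_K^2+C\Delta$. The lower bound in (A.7), together with (A.6) and Lemma A.2, gives

$$\|\widehat\theta_K-\theta\|^2\le C(E_K^2+K/n+\Delta).\tag{A.8}$$

Now let $\kappa\ge C_0+1$. By (6) and (A.7), for every $K\le n$,

$$\tfrac12b_{\Pi_{\widehat K}}^2+\widehat K/n\le R(\Pi_{\widehat K})+\kappa\widehat K/n+C\Delta\le2E_K^2+\kappa K/n+C\Delta.$$

Using (A.6) and Lemma A.2 once more,

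$$\|\widehat\theta-\theta\|^2\le C\min_{K\le n}(E_K^2+K/n)+C\Delta.\tag{A.9}$$

Theorem 4.2 bounds $E_K$. The first claim of part (i) follows from (A.8). The remaining claims of parts (i), (ii), and (iii) follow from (A.9) by taking $K$ of order

$$(n\ell_n^2)^{\frac{k-1}{k+1}},\qquad n^{\frac{k-1+\zeta}{k+1+\zeta}},\qquad n^{\frac{k+m}{2\beta+k+m}},$$

respectively. $\square$
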